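# Optimal Random Enclosures of Weakly Efficient Solution Sets on Compact Metric Spaces

Claude

*Autonomous unpublished manuscript*

The weakly efficient solution set of a set-valued optimization problem is stable for most problems, but not for all. We show that, on a fixed compact metric feasible set $V$, all problems with continuous compact-valued objectives can be stabilized at once in expected Hausdorff distance. This is done by a randomly chosen mapping whose values contain every weakly efficient solution and only $\varepsilon$-solutions. We then prove that the best possible modulus of stability equals an explicit packing functional of $V$, up to a factor depending only on the ordered objective space. For $V=[0,1]^n$ and perturbations of size $t\varepsilon$, $0<t\le1$, it has order $t$ if $n=1$, $t\sqrt{\log(2/t)}$ if $n=2$, and $t^{2/n}$ if $n\ge3$.

**Key words:** Weakly Efficient Solution, Set-Valued Map, Hausdorff Stability, Random Enclosure, Packing.

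**AMS (MOS) subject classification:** 90C29, 90C31, 60D05.

## 1 Introduction and Preliminaries

Our aim is to determine how stable the whole weakly efficient solution set $S(F)$ of a problem $F$ can be made. Yu [14], for single-valued objectives, and Luo [12], for set-valued ones, proved that $S$ is continuous at a residual set of problems. Luo also gave problems with no essential solution and no essential component. These generic theorems give no rate and say nothing about a prescribed problem. Quantitative results such as [2, 3, 4] need further structure, for instance convexity or a growth condition.

We assume no such structure. We replace $S(F)$ by a compact set $T(F)$ lying between $S(F)$ and the set $S_\varepsilon(F)$ of $\varepsilon$-solutions. No such mapping $T$ is continuous if there are two feasible points, so we draw $T$ at random, once, before the problem is given. Our main result, Theorem 4.2, states that for continuous compact-valued objectives on a fixed compact metric feasible set, and for $0<t\le1$,

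$$\inf_T\ \sup_{\rho(F,F')\le t\varepsilon}\mathbb E\,H(T(F),T(F'))\ \asymp\ \sup_{\text{packings}}\ \sum_k r_k\min\{1,t\sqrt{\nu_k}\}.$$

Here $H$ is the Hausdorff metric, $\rho$ is the uniform distance between objectives, the scales $r_k$ decrease geometrically, and $\nu_k$ counts the points of a packing at scale $r_k$. One random mapping attains this order for all $t$. In particular, Lipschitz stabilization of all these problems is possible on an interval and impossible on a square.

Stable random choice of a *single* near-optimal solution was studied by Epasto, Mahdian, Mirrokni and Zampetakis [6] for finitely many options, and by Kumabe and Yoshida [11] for graph problems. The closest work in method is the rounding scheme of Kindler, O'Donnell, Rao and Wigderson [9], which builds on Raz [13]; see also [8]. It essentially gives our upper bound for finitely many equidistant points. From it we take the idea of gaining a square root by combining the Hellinger distance with correlated sampling. Our new steps are a system of delayed decisions, which reduces the cost of all scales to that of a single packing, and a lower bound in which the costs of the scales add.

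Let $(X,d)$ be a compact metric space. Let $Y,Z$ be real Banach spaces with closed convex cones $C,D$, where $\operatorname{int}C\ne\emptyset$ and $C\ne Y$. Write $K(\cdot)$ for the space of nonempty compact subsets with the metric $H$. As in [12], consider

$$\text{(MP)}\qquad \min{}_{\operatorname{int}C}\,F(x)\quad\text{s.t.}\quad(-G(x))\cap D\ne\emptyset,$$

where $G:X\to K(Z)$ is upper semicontinuous and fixed. The feasible set $V$ is compact [12, Lemma 1.3]. We assume that it has at least two points, and put $\Delta=\operatorname{diam}V$. Let $M$ be the space of continuous maps $F:X\to K(Y)$, with

$$\rho(F,F')=\sup_{x\in X}H(F(x),F'(x)).$$

Fix $e\in\operatorname{int}C$ with $\|e\|=1$, and $\beta\ge1$ such that $e+y\in C$ whenever $\|y\|\le1/\beta$. For $\mathbb R^m_+$ with the maximum norm one may take $\beta=1$, whatever $m$ is.

**Definition 1.1:** For $\varepsilon\ge0$, let $S_\varepsilon(F)$ be the set of $x\in V$ for which some $y\in F(x)$ satisfies
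$$(y-\varepsilon e-F(V))\cap\operatorname{int}C=\emptyset .$$
The weakly efficient solution set is $S(F)=S_0(F)$.

We use the standard scalarization (see [7]) and the associated gap function,

$$\sigma(y)=\max\{s:y-se\in C\},\qquad g_F(x)=\min_{y\in F(x)}\ \max_{z\in F(V)}\sigma(y-z)\quad(x\in V).$$

**Lemma 1.1:** *Let $F,F'\in M$.*

(1) *$g_F\ge0$ and $S_\varepsilon(F)=\{g_F\le\varepsilon\}$.*

(2) *$|g_F(x)-g_F(x')|\le\beta H(F(x),F(x'))$ and $\|g_F-g_{F'}\|_\infty\le2\beta\rho(F,F')$.*

(3) *$F(V)\subset F(S(F))+C$. In particular, $S(F)\neq\emptyset$.*

**Proof:** Since $-e\notin C$, the function $\sigma$ is finite. It is superadditive and positively homogeneous, with $\sigma(y+se)=\sigma(y)+s$ and $\sigma(y)\ge-\beta\|y\|$. Hence it is $\beta$-Lipschitz. Moreover, $y-se\in\operatorname{int}C$ if and only if $\sigma(y)>s$. As $F(V)$ is compact, (1) and (2) follow.

Given $z\in F(V)$, let $y$ minimize $\sigma$ on $F(V)\cap(z-C)$. If $z'\in F(V)$ and $y-z'\in\operatorname{int}C$, then $z'\in z-C$ and $\sigma(z')<\sigma(y)$, which is impossible. So $y\in F(S(F))$, proving (3). □

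For probability vectors $p,q$ on a finite set, put $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$ and $h(p,q)=\|\sqrt p-\sqrt q\|_2$. The next two lemmas are known.

**Lemma 1.2:** *For finite products, $\mathrm{TV}(\otimes p_i,\otimes q_i)\le\big(\sum_i h(p_i,q_i)^2\big)^{1/2}$.*

**Proof:** The Cauchy–Schwarz inequality gives $\mathrm{TV}\le h$. The quantity $1-h^2/2=\sum_u\sqrt{p(u)q(u)}$ is multiplicative, so $h^2$ is subadditive. □

Attach independent exponential variables $E_u$ of mean one, called *clocks*, to the elements of a finite ordered set. The *draw from $p$* is the first minimizer of $E_u/p(u)$ among the elements with $p(u)>0$.

**Lemma 1.3:** ([1]; cf. [10]) *The draw from $p$ has law $p$. With the same clocks, the draws from $p$ and $q$ differ with probability at most $2\mathrm{TV}(p,q)$. For each $p$, almost surely the draw is constant in a neighborhood of $p$.*

**Proof:** If $p(u)q(u)>0$, both draws equal $u$ with probability
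$$\Big(\sum_v\max\Big\{\frac{p(v)}{p(u)},\frac{q(v)}{q(u)}\Big\}\Big)^{-1}\ge\frac{\min\{p(u),q(u)\}}{1+\mathrm{TV}(p,q)}.$$
Taking $q=p$ gives the first assertion. Summing over $u$ shows that the draws agree with probability at least $(1-\mathrm{TV})/(1+\mathrm{TV})\ge1-2\mathrm{TV}$. The last assertion holds because the minimizer is almost surely unique. □

## 2 Enclosure of Weakly Efficient Solution Set

From now on, $\varepsilon>0$.

**Definition 2.1:** A mapping $T:M\to K(V)$ is called

(1) an *$\varepsilon$-enclosure* if $S(F)\subset T(F)\subset S_\varepsilon(F)$ for all $F$;

(2) an *$\varepsilon$-representation* if $T(F)\subset S_\varepsilon(F)$ and $F(V)\subset F(T(F))-\varepsilon e+C$ for all $F$.

By Lemma 1.1(3), every $\varepsilon$-enclosure is an $\varepsilon$-representation. The mechanism of [12, Example 4.1] shows that a tolerance alone does not give stability.

**Example 2.1:** Take $x_0,x_1\in V$ at distance $\Delta$. Put $L=4\varepsilon/\Delta$ and
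$$F_\theta(x)=\big\{\min\{Ld(x,x_0),\ \theta+Ld(x,x_1)\}\,e\big\},\qquad0\le\theta\le2\varepsilon .$$
For any $\varepsilon$-enclosure $T$, the set $T(F_\theta)$ lies in the union of the closed balls of radius $\Delta/4$ about $x_0$ and $x_1$. It meets the second ball when $\theta=0$ and misses it when $\theta=2\varepsilon$. Sets of these two kinds are at Hausdorff distance at least $\Delta/2$. Hence $T$ is discontinuous at some $F_\theta$.

**Definition 2.2:** A *random $\varepsilon$-enclosure* is a family $T=(T_\omega)$ of $\varepsilon$-enclosures, indexed by a probability space, such that $\omega\mapsto T_\omega(F)$ is measurable for each $F$. Random $\varepsilon$-representations are defined likewise. The *modulus of stability* of $T$ is
$$\mu_T(t)=\sup\{\mathbb E\,H(T(F),T(F')):\rho(F,F')\le t\varepsilon\},\qquad0<t\le1.$$

**Definition 2.3:** Put $r_k=4^{-k}\Delta$. A *packing* is a finite set $P\subset V$ with integer labels $k(x)\ge0$ such that $d(x,x')\ge r_{k(x)}$ for all distinct $x,x'\in P$. Let $\nu_k$ be the number of points with label $k$, and define
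$$\Psi(t)=\sup_P\sum_{k\ge0}r_k\min\{1,t\sqrt{\nu_k}\}.$$

Clearly $\Psi(t)\ge t\Delta$ for $t\le1$. By compactness, each $\nu_k$ is bounded independently of $P$. Hence $\Psi(t)\to0$ as $t\to0$.

## 3 Stable Random Enclosure

We first organize $V$ as a tree, in the manner of Christ [5]. Let $N_0$ consist of one point of $V$. For $k\ge1$, let $N_k$ be a maximal subset of $V$ with mutual distances at least $r_k$.

The *nodes* of level $k$ are the pairs $v=(k,z_v)$ with $z_v\in N_k$. The parent of a node $w$ of level $k+1$ is a node $v$ of level $k$ with $z_v$ nearest to $z_w$. Thus $d(z_v,z_w)\le r_k$. We write $w^{(l)}$ for the ancestor $l$ generations above $w$, with $w^{(0)}=w$. An *antichain* is a set of nodes none of which is a proper ancestor of another.

Every node $v$ of level $k$ has a child, because some point of $N_{k+1}$ lies within $r_k/4$ of $z_v$. Along each infinite branch the points $z_w$ converge. Let $V_v$ be the set of limits of the branches through $v$.

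**Lemma 3.1:**

(1) *If $v$ has level $k$, then $V_v$ is nonempty and compact, has diameter at most $3r_k$, and is the union of the sets $V_w$ over the children $w$ of $v$. For the root, $V_v=V$.*

(2) *The points $z_v$ of a finite antichain form a packing when a node of level $k$ is given the label $k+2$.*

**Proof:** (1) The set $V_v$ is a continuous image of the compact space of branches through $v$, and lies within $4r_k/3$ of $z_v$. The set attached to the root is closed and comes within $7r_k/3$ of every point of $V$, for every $k$. So it equals $V$.

(2) Let $v,w$ be distinct members, of levels $k\le j$. If $j=k$, then $d(z_v,z_w)\ge r_k$. Otherwise let $u$ be the ancestor of $w$ of level $k+1$. Its parent is not $v$, so $d(z_u,z_v)\ge r_k/2$. Since $d(z_u,z_w)\le r_k/3$, we get $d(z_v,z_w)\ge r_k/6\ge r_{k+2}$. □

For an integer $\kappa\ge0$, put
$$Q_\kappa=\max\sum_{k\le\kappa}r_k\sqrt{a_k},$$
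where the maximum is over antichains and $a_k$ is the number of members of level $k$. Note that $Q_\kappa\ge\Delta$.

Given $F\in M$, put $g_v=\varepsilon^{-1}\min_{V_v}g_F$. This number is zero at the root, and is the minimum of $g_w$ over the children $w$ of $v$. We construct $T(F)$ in three steps.

*Live nodes.* Put $\eta_l=2^{-l-1}$ for $l\ge0$. Let $\alpha_l$ be the continuous function equal to $0$ on $[0,\eta_{l+1}]$, equal to $\pi/2$ on $[\eta_l,\infty)$, and affine in between. Consider independent coins $\xi(v,l)\in\{0,1\}$ with
$$\mathbb P(\xi(v,l)=1)=\cos^2\alpha_l(g_v).$$
Let $p_k$ be the law of the set of nodes $w$ of level $k$ satisfying
$$\xi(w^{(l)},l)=1\qquad\text{for }l=0,\dots,k.$$
Thus the coin $\xi(v,l)$ reacts to a gap of order $2^{-l}$ at $v$, but takes effect only $l$ levels later.

Let $\Lambda_k$ be the draw from $p_k$, and call its members *live*. Since $p_k(\Lambda_k)>0$, every node $w$ of level $k$ satisfies
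$$g_{w^{(l)}}\le\eta_{l+1}\ \text{ for all }l\le k\quad\Longrightarrow\quad w\in\Lambda_k\quad\Longrightarrow\quad g_{w^{(l)}}<\eta_l\ \text{ for all }l\le k.$$
Consequently, the parent of a live node is live, every node with $g_w=0$ is live, and every live node has $g_w<1/2$. A live node with no live child is called *terminal*. The terminal nodes form an antichain.

*Walkers.* One walker starts at each terminal node and descends forever. At its $l$-th step, $l\ge1$, it moves from its position $v$ to a child $w$ with probability proportional to $y_w^4$, where
$$y_w=\max\{0,\ 1-4l^2(g_w-g_v)\}.$$
At least one $y_w$ equals $1$. (Power weights for a single choice appear in [6].) Since $\sum_l1/(4l^2)<1/2$, every visited node has $g_w<1$.

*Common clocks.* At stage $k\ge1$ we first draw $\Lambda_k$, which identifies the terminal nodes of level $k-1$. We then obtain the set $W_k$ of the walkers' new positions at level $k$ by one joint draw, from the law under which they move independently. Put $W_0=\emptyset$. Each draw has its own independent family of clocks, indexed by the sets of nodes of level $k$. The same clocks are used for all $F$, and they constitute $\omega$.

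Call the members of $\Lambda_k\cup W_k$ *occupied*. Every occupied node has an occupied child, and its ancestors are occupied. Define
$$T^k(F)=\bigcup_{v\in\Lambda_k\cup W_k}V_v,\qquad T(F)=\bigcap_kT^k(F).$$
The compact sets $T^k(F)$ decrease to $T(F)$, which is therefore nonempty, compact and measurable in $\omega$. Also, $T(F)$ meets $V_v$ for every occupied $v$.

Each $x\in S(F)$ lies, at every level, in some $V_v$ with $g_v=0$. Hence $x\in T(F)$. All occupied nodes have $g_v<1$, so continuity gives $g_F\le\varepsilon$ on $T(F)$. Thus $T$ is a random $\varepsilon$-enclosure.

**Lemma 3.2:** *Let $F,F'\in M$ and $\delta=\varepsilon^{-1}\|g_F-g_{F'}\|_\infty$. Let $\tau\le\infty$ be the first stage at which $(\Lambda_k,W_k)$ differs for the two problems. Then, for every $\kappa$,*
$$\sum_{k=1}^\kappa r_k\,\mathbb P(\tau=k)\le500\,\delta\,Q_\kappa .$$

**Proof:** Primes refer to $F'$. Note that $|g_v-g'_v|\le\delta$. The levels with $\eta_{k+2}<\delta$ have $2^{-k}<8\delta$, so they contribute at most $16\delta\Delta\le16\delta Q_\kappa$. Consider the remaining levels, for which $\delta\le\eta_{k+2}$.

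*Disagreement of live nodes.* Put $\gamma_v=\max\{g_v,g'_v\}$, which is nondecreasing along branches. Let $R_l$ be the set of nodes $v$ with $\gamma_v>\eta_{l+1}$ that either have no grandparent or satisfy $\gamma_{v^{(2)}}\le\eta_{l+1}$. Its nodes of even level form an antichain, and so do its nodes of odd level. If $R_{l,j}$ is its part at level $j$, then
$$\sum_{j\le\kappa}r_j|R_{l,j}|^{1/2}\le2Q_\kappa.\tag{3.1}$$

The law $p_k$ involves the coins $\xi(v,l)$ with $v$ of level $k-l$. If $v\notin R_l$, there are two possibilities.

- If $\gamma_v\le\eta_{l+1}$, the coin equals $1$ for both problems.
- Otherwise $\gamma_{v^{(2)}}>\eta_{l+1}$. Both $g_{v^{(2)}}$ and $g'_{v^{(2)}}$ then exceed $\eta_{l+1}-\delta\ge\eta_{l+2}$. So $\xi(v^{(2)},l+2)=0$ for both problems, and this excludes all descendants of $v$ of level $k$, whatever $\xi(v,l)$ is.

Therefore we pass from $p_k$ to $p'_k$ by changing only the laws of the coins with $v\in R_l$. For each of these coins,
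$$h\le|\alpha_l(g_v)-\alpha_l(g'_v)|\le\pi2^{l+1}\delta.$$
By Lemmas 1.2 and 1.3,
$$\mathbb P(\Lambda_k\ne\Lambda'_k)\le4\pi\delta\sum_{l\le k}2^l\,|R_{l,k-l}|^{1/2}.$$
Multiply by $r_k=4^{-l}r_{k-l}$ and sum over $k$. By (3.1), the total is at most $16\pi\delta Q_\kappa$.

*Disagreement of walkers.* Consider a walker making its $l$-th step from a node with $b$ children. We have $|y_w-y'_w|\le8l^2\delta$. The vectors $a=(y_w^2)$ and $a'=(y_w'^2)$ have Euclidean norms at least $1$. Hence $\|y\|_2^2\le\sqrt b\,\|a\|_2\le\sqrt b\,\|a\|_2^2$, and likewise for $y'$. The two laws of the step therefore satisfy
$$h=\Big\|\frac a{\|a\|_2}-\frac{a'}{\|a'\|_2}\Big\|_2\le\frac{2\|a-a'\|_2}{\max\{\|a\|_2,\|a'\|_2\}}\le\frac{16l^2\delta(\|y\|_2+\|y'\|_2)}{\max\{\|a\|_2,\|a'\|_2\}}\le32\,l^2b^{1/4}\delta.$$

In the run for $F$, let $a_{k,l}$ be the number of walkers making their $l$-th step at stage $k$. Let $b_{k,l}$ be the total number of children from which they choose. The sum of $\sqrt b$ over these walkers is at most $\sqrt{a_{k,l}b_{k,l}}$.

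Apply Lemmas 1.2 and 1.3 conditionally on all clocks used before $W_k$ is drawn. The probability that the first disagreement occurs in $W_k$ is then at most
$$64\,\delta\ \mathbb E\sum_{l\ge1}l^2(a_{k,l}b_{k,l})^{1/4}.\tag{3.2}$$

Fix $l$ and an outcome of the run. The number $a_{k,l}$ counts the terminal nodes of level $k-l$. The children counted by the numbers $b_{k,l}$, as $k$ varies, form an antichain, because different walkers lie below different terminal nodes. Thus
$$\sum_{k\le\kappa}r_k\sqrt{a_{k,l}}\le4^{-l}Q_\kappa,\qquad\sum_{k\le\kappa}r_k\sqrt{b_{k,l}}\le Q_\kappa.$$
By the Cauchy–Schwarz inequality, $\sum_{k\le\kappa}r_k(a_{k,l}b_{k,l})^{1/4}\le2^{-l}Q_\kappa$. Since $\sum_l l^22^{-l}=6$, the terms (3.2) contribute at most $384\delta Q_\kappa$.

Finally, $16+16\pi+384<500$. □

**Theorem 3.1:** *There is an absolute constant $c$ such that the random $\varepsilon$-enclosure $T$ satisfies*
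$$\mu_T(t)\le c\beta\,\Psi(t)\qquad\text{for all }0<t\le1.$$
*Moreover, for each $F\in M$, almost surely $T_\omega$ is continuous at $F$.*

**Proof:** If two runs agree up to stage $k$, then $H(T(F),T(F'))\le3r_k$. Let $\rho(F,F')\le t\varepsilon$, so that $\delta\le2\beta t$. As $3r_{k-1}=12r_k$, Lemma 3.2 gives
$$\mathbb E\,H(T(F),T(F'))\le3r_\kappa+12000\,\beta\,tQ_\kappa.\tag{3.3}$$

Suppose that $t^2|N_k|\le1$ for all $k\le\kappa$, as is true for $\kappa=0$. Then $tQ_\kappa\le16\Psi(t)$ by Lemma 3.1(2). If there is a largest such $\kappa$, the packing $N_{\kappa+1}$, with all labels $\kappa+1$, shows that $r_{\kappa+1}\le\Psi(t)$. If there is none, let $\kappa\to\infty$. In both cases (3.3) gives the estimate.

Given the earlier draws, the law used in each draw depends continuously on the problem. Fix $F$. By Lemma 1.3 and induction, almost surely, for every $k$, the first $k$ stages are constant on a neighborhood of $F$. This proves continuity. □

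**Remark 3.1:** The construction uses only that $g_F$ is continuous, nonnegative, vanishes somewhere, and is Lipschitz in the data for the uniform norm. It therefore applies to any class of problems with such a gap function. Fixed points of continuous self-maps $f$ of a compact convex subset of a normed space are an example, with gap $\|f(x)-x\|$.

## 4 Optimal Modulus of Stability

We now show that Theorem 3.1 cannot be improved on any feasible set.

**Lemma 4.1:** *Let $\{x_0,\dots,x_N\}$ be a packing with $N\ge1$, and let $\nu_k$ count the labels of $x_1,\dots,x_N$ only. Let $L>0$ satisfy $4\varepsilon/L\le r_{k(x_i)}$ for all $i$. Suppose that either*

(a) *$T$ is a random $\varepsilon$-enclosure, or*

(b) *$T$ is a random $\varepsilon$-representation and $C\cup(-C)\ne Y$.*

*Then, for each $t\in(0,1]$, there are $L$-Lipschitz maps $F,F'\in M$ with $\rho(F,F')\le t\varepsilon$ and*
$$\mathbb E\,H(T(F),T(F'))\ge\frac1{288}\sum_kr_k\min\{1,t\sqrt{\nu_k}\}.$$

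**Proof:** Let $B_i$ be the closed ball in $V$ of radius $\varepsilon/L$ about $x_i$. Its distance from every other $B_j$ is at least $r_{k(x_i)}/2$. We first construct $L$-Lipschitz maps $F_\theta$, $\theta\in[0,4\varepsilon]^N$, with $\rho(F_\theta,F_{\theta'})\le\|\theta-\theta'\|_\infty$ and the following property:

$(*)$ The set $T(F_\theta)$ lies in $\bigcup_{j\ge0}B_j$. For $i\ge1$, it meets $B_i$ if $\theta_i=0$ and misses $B_i$ if $\theta_i=4\varepsilon$.

In case (a), take $F_\theta(x)=\{f_\theta(x)e\}$, where
$$f_\theta(x)=\min\Big\{Ld(x,x_0),\ \min_{i\ge1}\big(\theta_i+Ld(x,x_i)\big)\Big\}.$$
The gap function is $f_\theta$, and $(*)$ follows.

In case (b), take $u\notin C\cup(-C)$, scaled so that $\sigma(\pm u)<-3\varepsilon-L\operatorname{diam}X$. Put
$$f_i(x)=\min\{2\varepsilon+Ld(x,x_0),\ \theta_i+Ld(x,x_i)\},\qquad F_\theta(x)=\{iu+f_i(x)e:1\le i\le N\}.$$
Any two values $y,z$ with different indices satisfy $\sigma(y-z)<-\varepsilon$. Hence $S_\varepsilon(F_\theta)$ is the union of the sets
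$$A_i=\{x\in V:f_i(x)\le\min_V f_i+\varepsilon\},$$
and an $\varepsilon$-representation must meet every $A_i$. We always have $A_i\subset B_0\cup B_i$. Moreover, $A_i\subset B_i$ if $\theta_i=0$, and $A_i\subset B_0$ if $\theta_i=4\varepsilon$. This gives $(*)$.

*A random pair of problems.* Put $q=\lceil4/t\rceil+1\le6/t$ and
$$\vartheta(j)=\min\{4\varepsilon,\ t\varepsilon\max\{0,j-1\}\}.$$
Thus $\vartheta(j)=0$ for $j\le1$ and $\vartheta(j)=4\varepsilon$ for $j\ge q$. For $1\le i\le N$, let $J_i$ be uniform on $\{1,\dots,q\}$ and $s_i$ uniform on $\{-1,1\}$. Take all these variables independent of each other and of $\omega$. Put
$$J'_i=J_i-s_i,\qquad\theta_i=\vartheta(J_i),\qquad\theta'_i=\vartheta(J'_i).$$
Then $\rho(F_\theta,F_{\theta'})\le t\varepsilon$.

*A test function.* For each label $k$ with $\nu_k>0$, choose a set $I_k$ of $m_k=\min\{\nu_k,q^2\}$ indices $i\ge1$ with that label. For nonempty compact $A\subset\bigcup_jB_j$, define
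$$\varphi_s(A)=\sum_kr_k\operatorname{sgn}\Big(\sum_{i\in I_k,\ A\cap B_i\ne\emptyset}s_i\Big),\qquad\operatorname{sgn}0=0.$$
Suppose that $k$ is the least label for which some $B_i$, $i\in I_k$, meets exactly one of $A,A'$. Then $H(A,A')\ge r_k/2$, while $|\varphi_s(A)-\varphi_s(A')|\le8r_k/3$. If there is no such label, the two values agree. Therefore
$$|\varphi_s(A)-\varphi_s(A')|\le6H(A,A').\tag{4.1}$$
The signs are independent of $(\theta,\omega)$, so by symmetry
$$\mathbb E\,\varphi_s(T(F_\theta))=0.\tag{4.2}$$

Now condition on $(J',\omega)$, which fixes $T(F_{\theta'})$. The signs remain independent, and there are three cases.

- If $J'_i\le1$, then $s_i=1$, and $T(F_{\theta'})$ meets $B_i$.
- If $J'_i\ge q$, then $T(F_{\theta'})$ misses $B_i$.
- Otherwise $s_i$ is still uniform.

Fix $k$ and write $m=m_k$. The inner sum for the label $k$ has the form $\ell+U$. Here $\ell$ is the number of $i\in I_k$ with $J'_i\le1$, and $U$ is a sum of at most $m$ independent uniform signs. Conditionally,
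$$\mathbb E\operatorname{sgn}(\ell+U)=\mathbb P(-\ell<U\le\ell).$$
The interval $(-\ell,\ell]$ contains the $\ell$ most probable integers of the parity of $U$. By Chebyshev's inequality, at most $2\sqrt m+1\le3\sqrt m$ such integers carry probability at least $3/4$. Hence
$$\mathbb P(-\ell<U\le\ell)\ge\frac{\min\{\ell,\sqrt m\}}{4\sqrt m}.$$

Unconditionally, $\ell$ is binomial with parameters $m$ and $1/q$. So $\mathbb E\ell=m/q\le\sqrt m$ and $\mathbb E\ell^2\le2\sqrt m\,\mathbb E\ell$. The inequality $\min\{\ell,\sqrt m\}\ge\ell-\ell^2/(4\sqrt m)$ now gives
$$\mathbb E\operatorname{sgn}(\ell+U)\ge\frac{\sqrt m}{8q}\ge\frac1{48}\min\{1,t\sqrt{\nu_k}\}.$$

Multiply by $r_k$, sum over $k$, and use (4.1) and (4.2). The required bound holds on average over $(\theta,\theta')$, and hence for some fixed pair. □

**Theorem 4.1:** *In either case of Lemma 4.1, $\mu_T(t)\ge\Psi(t)/576$ for all $0<t\le1$.*

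**Proof:** Two points at distance $\Delta$, both labelled $0$, give $t\Delta\le288\mu_T(t)$. Removing one point from a packing lowers its sum in Definition 2.3 by at most $t\Delta$. Lemma 4.1, with $L$ large, therefore yields
$$\Psi(t)\le288\mu_T(t)+t\Delta\le576\mu_T(t).\qquad\square$$

Theorems 3.1 and 4.1 together give our main result.

**Theorem 4.2:** *Let the feasible set $V$ of (MP) be a compact metric space with at least two points. There is an absolute constant $c$ such that, for all $\varepsilon>0$ and $0<t\le1$,*
$$\frac{\Psi(t)}{576}\le\inf_T\mu_T(t)\le c\beta\,\Psi(t),$$
*where $T$ ranges over the random $\varepsilon$-enclosures on $M$. One such $T$ satisfies the upper bound for all $t$. If $C\cup(-C)\ne Y$, the same bounds hold for random $\varepsilon$-representations.*

**Remark 4.1:** The proof of Lemma 4.1 compares expectations of test functions. The lower bound therefore remains true if $T(F)$ and $T(F')$ may be coupled separately for each pair of problems.

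**Corollary 4.1:** *There is a random $\varepsilon$-enclosure with $\mathbb E\,H(T(F),T(F'))\le\lambda\rho(F,F')$ on $M$, for some finite $\lambda$, if and only if*
$$\sup_P\sum_kr_k\sqrt{\nu_k}<\infty,$$
*where $P$ ranges over the packings of $V$.*

**Proof:** This supremum equals $\sup_{0<t\le1}\Psi(t)/t$. Apply Theorem 4.2, and use $H\le\Delta$ when $\rho(F,F')>\varepsilon$. □

## 5 Stability on Finite-Dimensional Feasible Sets

In this section, except in Example 5.1, $X=V=[0,1]^n$ with the maximum metric. The constants in $\asymp$ and $O(\cdot)$ depend only on $n$ and $\beta$.

**Theorem 5.1:** *For $0<t\le1$, the optimal modulus of a random $\varepsilon$-enclosure satisfies*
$$\inf_T\mu_T(t)\asymp\begin{cases}t,&n=1,\\ t\sqrt{\log(2/t)},&n=2,\\ t^{2/n},&n\ge3.\end{cases}$$

**Proof:** We estimate $\Psi$. The open cubes of side $r_{k(x)}$ centered at the points of a packing are disjoint and lie in $[-1/2,3/2]^n$. Thus
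$$\sum_k\nu_kr_k^n\le2^n.\tag{5.1}$$
For $n=1$, this bounds $\sum_k r_k\sqrt{\nu_k}$. For $n=2$, the labels with $r_k<t$ contribute $O(t)$. The others contribute $O(t\sqrt{\log(2/t)})$, by (5.1) and the Cauchy–Schwarz inequality. For $n\ge3$,
$$\Psi(t)\le\sum_k\min\{r_k,\ 2^{n/2}t\,r_k^{1-n/2}\}=O(t^{2/n}).$$

For the lower bounds, $\Psi(t)\ge t$ settles $n=1$. A grid of spacing $r_k\asymp t^{2/n}$ settles $n\ge3$.

For $n=2$ and an integer $m\ge1$, take the strips
$$\Big[\frac{j-1}m,\frac{j-1/2}m\Big]\times[0,1],\qquad1\le j\le m.$$
In the $j$-th strip place a grid of spacing $r_{m+j}$, with label $m+j$. Together these grids form a packing, and
$$r_k\sqrt{\nu_k}\ge(2m)^{-1/2}\qquad(m<k\le2m).\tag{5.2}$$
If $r_{2m}\ge t$, it follows that $\Psi(t)\ge t\sqrt{m/2}$. Take $m=\lfloor\log_{16}(1/t)\rfloor$ when $t\le1/16$, and use $\Psi(t)\ge t$ otherwise. □

**Remark 5.1:** Choosing the tolerance at random does not attain these rates when $n\ge2$. Let $T(F)=S_s(F)$, where $s\in[0,\varepsilon]$ is random and does not depend on $F$. In case (a) of Lemma 4.1, take $N=\lfloor1/t\rfloor+1$, points separated by a distance of order $t^{1/n}$, and
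$$\theta_i=it\varepsilon,\qquad\theta'_i=(i-1)t\varepsilon.$$
For every $s$, some $i$ has $\theta'_i\le s<\theta_i$, so exactly one of the two sets meets $B_i$. Hence $\mu_T(t)$ is at least of order $t^{1/n}$.

For Lipschitz objectives, Lipschitz stabilization is possible in every dimension, and we can find the order of the best constant.

**Theorem 5.2:** *Let $M_1\subset M$ consist of the maps with $H(F(x),F(x'))\le d(x,x')$. Let $\lambda(\varepsilon)$ be the infimum of the numbers $\lambda$ for which some random $\varepsilon$-enclosure, defined on $M_1$, satisfies $\mathbb E\,H(T(F),T(F'))\le\lambda\rho(F,F')$ on $M_1$. For $0<\varepsilon\le1/4$,*
$$\lambda(\varepsilon)\asymp\begin{cases}\varepsilon^{-1},&n=1,\\ \varepsilon^{-1}\sqrt{\log(1/\varepsilon)},&n=2,\\ \varepsilon^{-n/2},&n\ge3.\end{cases}$$

**Proof:** Run the construction of Section 3 with tolerance $\varepsilon/2$, and stop at the first $\kappa$ with $3\beta r_\kappa\le\varepsilon/2$. For $F\in M_1$ the function $g_F$ is $\beta$-Lipschitz, so $T^\kappa$ is a random $\varepsilon$-enclosure on $M_1$.

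The distance between $T^\kappa(F)$ and $T^\kappa(F')$ is zero if $\tau>\kappa$, and at most $12r_\tau$ otherwise. Lemma 3.2 gives $\lambda(\varepsilon)=O(Q_\kappa/\varepsilon)$. By Lemma 3.1(2) and (5.1), $Q_\kappa$ is $O(1)$, $O(\sqrt{\kappa+1})$ and $O(r_\kappa^{1-n/2})$ in the three cases. As $r_\kappa\asymp\varepsilon$, the upper bounds follow.

With $L=1$, the proof of Lemma 4.1 evaluates $T$ only on $M_1$. Take $t$ small and argue as in Theorem 4.1. We obtain
$$576\,\varepsilon\lambda(\varepsilon)\ge\sum_kr_k\sqrt{\nu_k}$$
for every packing whose labels satisfy $r_k\ge4\varepsilon$. Two points at distance $1$ settle $n=1$, and also $\varepsilon>1/64$ for every $n$. In the remaining cases, use (5.2) with $m=\lfloor\log_{16}(1/(4\varepsilon))\rfloor$ if $n=2$, and the finest permitted grid if $n\ge3$. □

The last example shows that the packing functional in Theorem 4.2 cannot be replaced by the order of growth of covering numbers.

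**Example 5.1:** Let $u_{k,i}$ be distinct standard basis vectors of $c_0$, and put
$$X=V=\{0\}\cup\{4^{-k}u_{k,i}:k\ge0,\ 1\le i\le16^k\}.$$
The number of balls of radius $r$ needed to cover $V$ has order $r^{-2}$, as for the square. Every finite set of points $4^{-k}u_{k,i}$, labelled by $k$, is a packing. Hence
$$\Psi(t)\ge\sum_k\min\{4^{-k},t\}\asymp t\log(2/t),$$
whereas the square has $\Psi(t)\asymp t\sqrt{\log(2/t)}$.
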